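# The Order of the Loss Determines the Minimax Rate of Prediction under Additive Nonignorable Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting methods for responses missing not at random adjust the loss with a parametric propensity, and their theory treats convex losses alike. We show that the choice of loss governs the attainable rate once the propensity is nonparametric. We assume that the logit of the propensity is additive in the response and in $p\ge2$ bounded covariates. The respondents follow a one-parameter exponential family, with an unknown Gaussian-tailed base density and an unknown natural parameter of smoothness $s$. A local non-additivity condition on that parameter replaces an instrument. For every convex, coercive loss of the residual with at most exponential growth, the minimax exponent of prediction is $\min\{s/(2s+p),(1/\rho-1/2)_+\}$, where $\rho$ is the order of the loss as an entire function. The $L_2$ loss retains the full-data rate, whereas the $L_1$ and Huber losses have exact rates $(\log\log n/\log n)^{1/2}$ and $\log\log n/\log n$. We also exhibit a loss with bounded influence that retains the full-data rate. One set of weights, defined by a nonconvex minimization, attains all the upper bounds.

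## 1 Introduction

Boosting builds a predictor by descending an empirical loss in a function space (Freund and Schapire, 1997; Friedman, 2001; Bühlmann and Yu, 2003). Much of its appeal lies in the freedom to choose the loss. With full data, the choice among the $L_2$, $L_1$ and Huber losses is mainly a matter of target and robustness.

Bian, Yi and He (2025) extended boosting to responses *missing not at random* (MNAR). They modeled the propensity parametrically and used the identification conditions of Morikawa and Kim (2021), which need no instrument. Their theory gives consistency for general convex losses when the nuisance functions are consistently estimated. Their simulations show that a misspecified propensity can remove the benefit of the adjustment. It is therefore important to know how well one can predict without a parametric propensity, and whether the losses remain interchangeable.

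Nonparametric propensities have been handled with a shadow variable (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023) or with external information on the response distribution (Hirano et al., 2001; Sadinle and Reiter, 2019). The instrument-free results of Morikawa and Kim (2021) and Beppu et al. (2022) exploit the form of the respondents' distribution, but keep the propensity parametric. These papers do not determine minimax rates of prediction.

In this paper, we find the minimax exponent for every convex, coercive loss of the residual with at most exponential growth. Our model has an additive logit propensity and exponential-family respondents with Gaussian-type tails and a locally non-additive natural parameter. All its component functions are unspecified. A polynomial rate is possible if and only if the loss extends to an entire function of order less than two. Losses of order at most one attain the full-data rate, although the propensity cannot be estimated uniformly consistently. The $L_1$ and Huber losses admit only logarithmic rates, even when every covariate is known to be a shadow variable.

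The closest precedents are in Gaussian deconvolution. Chen, Gu and Kwon (2025) showed that non-analytic functionals of a mixing distribution have no polynomial rate, and Xie (2026) contrasted posterior means with posterior quantiles. Our lower bounds use the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). They also use the classical link between such approximation and the order of an entire function (Mhaskar, 1982). The matching upper bounds require a further step, which separates the unknown effect of the response on missingness from the unknown covariate effects at a nearly root-$n$ rate.

Section 2 introduces the prediction problem, and Section 3 gives the MNAR model. Section 4 constructs the predictor. Section 5 states the results, which Section 6 applies to specific losses. Section 7 concludes. All proofs are in the Supplementary Materials.

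## 2 Prediction with Full Data

### 2.1 Objective and Data

Let $X\in[0,1]^p$ with $p\ge2$, and let $Y\in\mathbb R$. Throughout, a *loss* has the form $\ell(y-v)$, where $\ell$ is convex, $\ell(t)\to\infty$ as $|t|\to\infty$, and the right derivative $\psi$ of $\ell$ satisfies $|\psi(t)|\le Ce^{C|t|}$. The target is
$$f^*(x)=\operatorname*{argmin}_v E\{\ell(Y-v)\mid X=x\}.$$

The *check loss* has $\psi(t)=\alpha-1(t<0)$ with $0<\alpha<1$. For $\alpha=1/2$ it is a multiple of the $L_1$ loss. The *Huber loss* has $\psi(t)=\max\{-\eta,\min(t,\eta)\}$ with $\eta>0$ fixed. We set $\gamma=1$ for the check loss and $\gamma=2$ for the Huber loss.

Fix an integer $s\ge1$. Let $\|f\|_{C^s}$ be the largest sup norm of a partial derivative of $f$ of order at most $s$. Put
$$\varepsilon_n=(\log n/n)^{s/(2s+p)},\qquad \zeta_n=\log\log n/\log n .$$
In Gaussian regression over a $C^s$ ball with $n$ full observations, the minimax rate is $\varepsilon_n$ in sup norm and $n^{-s/(2s+p)}$ in $L^1$ (Stone, 1982).

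### 2.2 The Order of a Loss

If $\ell$ extends to an entire function, its *order* is
$$\rho=\limsup_{t\to\infty}\frac{\log\log\max_{|z|=t}|\ell(z)|}{\log t}.$$
Otherwise we set $\rho=\infty$. Thus $\rho=0$ for the $L_2$ loss, and $\rho=\infty$ for the check and Huber losses. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 3 Prediction with MNAR Data

### 3.1 Model and Identifiability

We observe $n$ independent copies of $(X,R,RY)$, where $R=1$ if $Y$ is observed and $R=0$ otherwise. The propensity is $\pi(y,x)=\Pr(R=1\mid Y=y,X=x)$. A function of $x$ is *additive* if it has the form $\sum_j a_j(x_j)$.

Fix a constant $B$, sufficiently large in terms of $s$ and $p$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(A1)** The density $p_X$ of $X$ is $B$-Lipschitz and lies in $[1/B,B]$.

**(A2)** The respondents have density $f(y\mid X=x,R=1)\propto e^{\theta(x)y}\nu(y)$. Here $\|\theta\|_{C^s}\le B$, and $\nu$ is measurable with $B^{-1}e^{-By^2}\le\nu(y)\le Be^{-y^2/B}$.

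**(A3)** The odds of nonresponse are $\{1-\pi(y,x)\}/\pi(y,x)=e^{g(x)}w(y)$. Here $g$ is additive with $\|g\|_{C^s}\le B$, and $w$ is measurable with $|\log w(y)|\le B(1+|y|)$.

**(A4)** There is a cube $Q_0\subset[0,1]^p$ such that its side and the length of $I=\theta(Q_0)$ are at least $1/B$, and
$$\max_I P-\min_I P\le Bk^B\inf_{a\text{ additive}}\|P\circ\theta-a\|_{L^2(Q_0)}$$
for every $k\ge1$ and every polynomial $P$ of degree at most $k$.

The functions $p_X,\theta,\nu,g,w$ and the cube $Q_0$ are unknown. Every covariate may affect both $Y$ and $R$. Condition (A2) is the model of Rathouz and Gao (2009) with a nonparametric regression function. It includes homoscedastic normal respondents, and (A3) includes the usual logistic propensity.

Condition (A4) concerns only the observed-data law. It says quantitatively that no transformation makes $\theta$ additive. Some such condition is needed. If the respondents are $N(\theta(x),1)$ with $\theta$ additive, then $w(y)=e^{ty}$ and $g=-t\theta-t^2/2$ give the same observed law for every $t$, but different conditional means.

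**Proposition 1.** *Condition (A4) holds for some $B$ in each of the following cases.*

*(a) The function $\theta$ is $C^3$ near an interior point at which, for some $j\ne l$,*
$$\partial_j\theta\,\partial_l\theta\ne0\quad\text{and}\quad\partial_j\partial_l\log|\partial_j\theta/\partial_l\theta|\ne0 .$$

*(b) $\theta(x)=\beta_0+\beta_1x_1+\beta_2x_2+\beta_3x_1x_2$, with $\beta_3\neq0$ and saddle point in $(0,1)^2$.*

The expression in (a) is the classical Saint-Robert criterion of web geometry. It is needed at one point only, so (a) covers an open dense subset of $C^3$. Part (b) covers the form of the regression function in Setting 1 of Bian, Yi and He (2025).

### 3.2 Adjusting the Loss Function

Write $\pi_1(x)=\Pr(R=1\mid X=x)$, and define
$$\Lambda_u(z)=\int u(y)e^{zy}\nu(y)\,dy .$$
Bayes' rule gives $(1-\pi_1)/\pi_1=e^g\Lambda_w(\theta)/\Lambda_1(\theta)$. For a candidate pair $(\tilde g,\tilde w)$, consider the residual
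$$\xi(\tilde g,\tilde w)=(1-R)e^{-\tilde g(X)}-R\tilde w(Y).$$
Its conditional mean is
$$E\{\xi(\tilde g,\tilde w)\mid X\}=\frac{\pi_1}{\Lambda_1(\theta)}\big\{e^{g-\tilde g}\Lambda_w(\theta)-\Lambda_{\tilde w}(\theta)\big\},\tag{1}$$
which vanishes at the truth.

We use the inverse propensity weighted loss $R\{1+e^{\tilde g(X)}\tilde w(Y)\}\ell(Y-v)$. We do not require $\tilde w$ to be close to $w$ pointwise. We only make (1) small, and then determine which losses this corrects.

## 4 Implementation Details

### 4.1 Specification of the Classes

Let $\mathcal G$ be the set of additive functions with $C^1$ norm at most $B$. Put $W(y)=e^{2B(1+|y|)}$, and let $\mathcal W_n$ consist of the functions
$$w_P=W^{-1}+(W-W^{-1})\frac{e^P}{1+e^P},$$
where $P$ is a polynomial in $y$ of degree at most $\lceil\log n\rceil$.

Partition $[0,1]^p$ into $\lceil\varepsilon_n^{-1/s}\rceil^p$ congruent cubes. Let $\mathcal C$ be the space of functions that are polynomials of degree less than $s$ on each cube.

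### 4.2 Algorithm for Prediction with MNAR Data

Take three disjoint subsamples of size $\lfloor n/3\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

**Algorithm 1.**

1. Minimize $\sup_Q|\mathbb P_1\{\xi(\tilde g,\tilde w)1(X\in Q)\}|$ over $\mathcal G\times\mathcal W_n$, where $Q$ ranges over axis-parallel boxes. Retain the second component, $\hat w$.
2. Let $\hat g$ minimize $\mathbb P_2\{(1-R)e^{-f(X)}+R\hat w(Y)f(X)\}$ over $f\in\mathcal C$.
3. Minimize $\mathbb P_3[R\{1+e^{\hat g(X)}\hat w(Y)\}\ell(Y-f(X))]$ over $f\in\mathcal C$. Let $\hat f$ be the result truncated to $[-\log n,\log n]$.

Each minimization needs only accuracy $n^{-2}$ in the objective. If an infimum is $-\infty$, return zero.

Step 1 is a calibration equation (Chang and Kott, 2008) with indicator test functions (Domínguez and Lobato, 2004). Step 2 uses a calibration loss of the type studied by Tan (2020). Neither step involves $\ell$. Steps 2 and 3 are convex, and the results apply to any boosting iterate that reaches the stated accuracy.

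## 5 Theoretical Results

Below, $c$ and $C$ are positive constants that may change between occurrences. They depend on $s,p,B,\ell$ and on any auxiliary quantities declared fixed. Section S.1 shows that $f^*$ is unique and that $|f^*|\le M$ throughout $\mathcal P$ for a constant $M$.

We first show that a small residual determines $\Lambda_w$ on $I$, up to scale.

**Proposition 2.** *Assume (A1)–(A4). Let $\tilde g\in\mathcal G$, $W^{-1}\le\tilde w\le W$ and $0<\delta\le c$. If $|E\{\xi(\tilde g,\tilde w)1(X\in Q)\}|\le\delta$ for all boxes $Q$, then some $c_*\in[c,C]$ satisfies*
$$\sup_I|\Lambda_{\tilde w}-c_*\Lambda_w|\le C\delta\log^C(1/\delta).$$

The unknown covariate effects therefore cost only logarithmic factors. The next result bounds the resulting bias in the gradient of the adjusted loss.

**Proposition 3.** *Assume (A2) and (A4). Let $|u|\le CW$ and $\sup_I|\Lambda_u|\le\delta$, and put*
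$$b(u)=\sup_{|t|\le B,\,|v|\le M}\Big|\int\psi(y-v)u(y)e^{ty}\nu(y)\,dy\Big| .$$
*The following hold uniformly as $\delta\to0$.*

*(a) $\sup_{[-B,B]}|\Lambda_u|\le\delta^{1+o(1)}$, and $b(u)\to0$.*

*(b) If $\rho'$ is fixed with $\max(\rho,1)<\rho'<2$, then $b(u)\le\delta^{2/\rho'-1+o(1)}$.*

*(c) For the check and Huber losses, $b(u)\le C\{\log\log(1/\delta)/\log(1/\delta)\}^{\gamma/2}$.*

**Theorem 1.** *For Algorithm 1, let $U_n=\sup_{\mathcal P}E\|\hat f-f^*\|_\infty$.*

*(a) $U_n\to0$ for every loss.*

*(b) If $\rho<2$, then $U_n=O(\varepsilon_n+n^{-a})$ for every fixed $a$ with $0<a<1/\rho-1/2$.*

*(c) For the check and Huber losses, $U_n=O(\zeta_n^{\gamma/2})$.*

For the converse, define the minimax risk of a class $\mathcal P'$ by
$$\mathcal R_{n,r}(\mathcal P')=\inf_{\tilde f}\sup_{\mathcal P'}E\|\tilde f-f^*\|_{L^r([0,1]^p)},\qquad1\le r\le\infty .$$
Fix any $\theta$ satisfying (A2) and (A4), and any integer $q\ge0$. Let $\mathcal P_{\theta,q}\subset\mathcal P$ be the submodel in which $X$ is uniform, the respondents are $N(\theta(x),1)$, $g=0$ and $w=1+u$. The function $u$ and its first $q$ derivatives are bounded by $1/2$; for $q=0$, $u$ is only measurable. In this submodel everything except $w$ is known.

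**Theorem 2.**

*(a) For every loss, $\mathcal R_{n,1}(\mathcal P)\ge cn^{-s/(2s+p)}$ and $\mathcal R_{n,\infty}(\mathcal P)\ge c\varepsilon_n$ for large $n$.*

*(b) If $\mathcal R_{n,1}(\mathcal P_{\theta,q})=O(n^{-a})$ for some $a\in(0,1/2]$, then $\ell$ is entire and $a\le1/\rho-1/2$.*

*(c) For the check and Huber losses, $\mathcal R_{n,1}(\mathcal P_{\theta,0})\ge c\zeta_n^{\gamma/2}$ for large $n$.*

*(d) No estimator of $w$ is uniformly consistent in $L^1[-1,1]$ over $\mathcal P_{\theta,0}$.*

Part (b) shows that no finite degree of smoothness of the propensity removes the obstruction. Combining the two theorems gives the main result.

**Theorem 3.** *Under (A1)–(A4), for every loss and every $1\le r\le\infty$,*
$$\sup\{a\ge0:\mathcal R_{n,r}(\mathcal P)=O(n^{-a})\}=\min\Big\{\frac{s}{2s+p},\Big(\frac1\rho-\frac12\Big)_+\Big\}.$$
*If $\rho<(4s+2p)/(4s+p)$, then $\mathcal R_{n,\infty}(\mathcal P)\asymp\varepsilon_n$. For the check and Huber losses, $\mathcal R_{n,r}(\mathcal P)\asymp\zeta_n^{\gamma/2}$.*

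## 6 Examples of Loss Functions

Theorem 3 gives the following sup-norm minimax rates over $\mathcal P$.

| Loss | Order | Rate |
|---|---|---|
| $L_2$ | $0$ | $\varepsilon_n$ |
| LINEX, $e^t-t-1$ | $1$ | $\varepsilon_n$ |
| The loss (2) below | $1$ | $\varepsilon_n$ |
| $L_1$ smoothed by a fixed Gaussian kernel | $2$ | no polynomial rate |
| $\log\cosh t$ or $\sqrt{1+t^2}$ | $\infty$ | no polynomial rate |
| Huber | $\infty$ | $\log\log n/\log n$ |
| $L_1$ or check | $\infty$ | $(\log\log n/\log n)^{1/2}$ |

The usual robust losses in this table all have slow rates, but bounded influence is not the cause. Define
$$\ell(0)=0,\qquad\ell'(t)=\int_0^t\Big(\frac{\sin z}{z}\Big)^2dz.\tag{2}$$
Like the Huber loss, this loss is even and convex, behaves quadratically near zero, and has a bounded derivative. Its order is one, so it retains the full-data rate.

Every intermediate exponent also occurs. For $1<\rho<2$, let $\chi$ be the characteristic function of the density proportional to $\exp(-|t|^{\rho/(\rho-1)})$. It is entire of order $\rho$, so $\ell''=2+\chi$ defines a loss of order $\rho$ with $1\le\ell''\le3$. Thus losses with the same curvature bounds can have different minimax exponents.

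## 7 Discussion

Under (A1)–(A4), neither an instrument nor a parametric propensity is needed to predict at the full-data rate. The losses are no longer interchangeable, however. Conditional means keep the full-data rate, while conditional quantiles have a logarithmic one.

The upper bounds rely on the one-parameter exponential family. Our model therefore does not contain that of Bian, Yi and He (2025), which allows a general respondent distribution with a parametric propensity. The lower bounds apply to every model containing the submodels used to prove them. The formula for the exponent is proved only for Gaussian-type tails.

Algorithm 1 uses $s$ and $B$, and we make no claim about the running time of its nonconvex first step. For intermediate orders we determine the exponent but not the subpolynomial factors.

## Supplementary Materials

### S.1 Preliminaries

**Polynomials.** Let $P$ have degree at most $k\ge1$. If $|P|\le1$ on $[-1,1]$, then $|P'|\le k^2$ there (Markov's inequality), and $|P(z)|\le(1+2|z|)^k$ on $\mathbb C$ (Bernstein's growth inequality). Markov's inequality implies $\sup_{[-1,1]}|P|\le Ck^2\int_{-1}^1|P|$.

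The standard normal density $\varphi$ is at least $C^{-k}$ on $[-\sqrt k,\sqrt k]$. Rescaling to this interval gives
$$|P(z)|\le C^k(1+|z|/\sqrt k)^k\int|P|\varphi.\tag{S1}$$

**Moments.** If $|u|\le CW$ and $|t|\le B$, the tail bound in (A2) gives
$$\frac1{j!}\int|y|^j|u|e^{ty}\nu\,dy\le(C/\sqrt j)^j,\qquad j\ge1.\tag{S2}$$
Hence the degree-$k$ Taylor polynomial $T_k$ of $\Lambda_u$ at zero satisfies
$$|\Lambda_u(z)-T_k(z)|\le(C|z|/\sqrt k)^k\quad\text{for }|z|\le c\sqrt k.\tag{S3}$$

**Curvature.** Suppose $ce^{-Cy^2}\le\mu(y)\le Ce^{-cy^2}$, and let $G(v)=-\int\psi(y-v)\mu(y)\,dy$. For $v<v'$ in a fixed bounded interval,
$$G(v')-G(v)=\int\int_{t+v}^{t+v'}\mu(y)\,dy\,d\psi(t)\asymp v'-v.\tag{S4}$$
The function $\psi$ is nondecreasing and takes both signs. Monotone and dominated convergence therefore give $G(-M)<0<G(M)$, with $M$ depending only on $\ell$ and the two envelopes.

The density of $Y$ given $X=x$ is proportional to $\mu=(1+e^{g(x)}w)e^{\theta(x)y}\nu$. So $f^*$ is unique and bounded by $M$. It is uniformly Lipschitz by (S4), since $G$ is Lipschitz in $(g,\theta)$.

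If $\rho<2$, each derivative of $\psi$ is $O(e^{|y|^{\rho'}})$ for some $\rho'<2$. Then $G$ is smooth in $(v,g,\theta)$, and the implicit function theorem gives $\|f^*\|_{C^s}\le C$.

### S.2 Proof of Proposition 1

(a) Constants in this proof may depend on $\theta$. Choose a closed cube $Q_0$ on which both displayed quantities are nowhere zero, and take $X$ uniform on $Q_0$. Let $\mathcal H$ be the space of centered square-integrable functions $h\circ\theta$. On $\mathcal H$, the projection onto additive functions is $\Pi F=\sum_iE(F\mid X_i)$.

We use compactness as in Breiman and Friedman (1985). For each $i$, one of $j,l$ differs from $i$. Hence $\theta(X)$ has a conditional density $k_i(t\mid X_i)\le C$. If $\bar k$ is its marginal density, then
$$E\int k_i(t\mid X_i)^2/\bar k(t)\,dt\le C|I|.$$
Each conditional expectation is thus Hilbert–Schmidt on $\mathcal H$, so $\Pi$ attains its norm there.

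Suppose this norm is one. Then $h\circ\theta=\sum_ia_i(x_i)$ almost everywhere for a nonconstant $h$. Fix $i$ and integrate this identity against a smooth density in the other coordinates, supported in the interior. Substitute $t=\theta(x)$ for a coordinate in $\{j,l\}\setminus\{i\}$. This represents $a_i(x_i)$, up to a constant, as the integral of $h(t)$ against a $C^2$ kernel compactly supported in the interior of $I$. So each $a_i$, and consequently $h$, has a $C^2$ version in the interior.

Near a point where $h'(\theta)\ne0$, we obtain $\partial_j\theta/\partial_l\theta=a_j'(x_j)/a_l'(x_l)$. This contradicts the choice of $Q_0$. The norm is therefore less than one, and
$$\inf_{t\in\mathbb R}\|P\circ\theta-t\|_2\le C\inf_{a\text{ additive}}\|P\circ\theta-a\|_2 .$$
By Markov's inequality, $|P\circ\theta-t|$ is at least half its maximum within distance $ck^{-2}$ of a maximizer. Thus $\sup_I|P-t|\le Ck^p\|P\circ\theta-t\|_2$, which proves (A4).

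(b) After affine changes, $\theta=x_1x_2$ on a cube centered at zero. Let $F$ be $P\circ\theta$ minus its additive projection. It has degree at most $k$ in each of $x_1,x_2$, and $\partial_1\partial_2F$ equals $\{tP'(t)\}'$ evaluated at $t=x_1x_2$. The inequalities in S.1 give $\sup_I|(tP')'|\le Ck^8\|F\|_2$. Since $P'(t)$ is the average of $(tP')'$ between $0$ and $t$, (A4) follows. ∎

### S.3 Proof of Proposition 2

All integrals are over $Q_0$. Put $H=\log(\Lambda_{\tilde w}/\Lambda_w)$. Both transforms are at least $c$ on $[-B,B]$, and their derivatives are bounded on fixed discs. Hence $H$ is holomorphic and uniformly bounded on a fixed neighborhood of $[-B,B]$. By Bernstein's approximation theorem, there is a polynomial $P$ of degree at most $k=\lceil C\log(1/\delta)\rceil$ with $|H-P|\le\delta$ on $I$.

Let $\Delta=g-\tilde g-H\circ\theta$, a uniformly bounded function. By (1),
$$V:=p_XE(\xi\mid X=\cdot)=\lambda(e^\Delta-1),\qquad\lambda=p_X\pi_1\Lambda_{\tilde w}(\theta)/\Lambda_1(\theta).$$
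The weight $\lambda$ is $C$-Lipschitz and lies in $[c,C]$. For a function $a$ of one coordinate with total variation $\mathrm{TV}(a)$, the hypothesis and integration by parts give
$$\Big|\int Va\Big|\le\delta\{\|a\|_\infty+\mathrm{TV}(a)\}.\tag{S5}$$

Let $\omega=\max_IH-\min_IH$. We show that $\omega\le Ck^C\delta$. The proposition then follows with $c_*=e^{H(t_0)}$, for any $t_0\in I$. We may assume $\omega>k^{B+1}\delta$.

*Step 1: discretization.* Let $D$ be the $L^2(\lambda)$ distance from $H\circ\theta$ to the additive functions. Then $D\le C\|\Delta\|_2$. Condition (A4) gives $\omega\le Ck^B(D+\delta)$. For small $\delta$ it follows that
$$\omega\le Ck^BD,\qquad\delta\le CD/k.\tag{S6}$$

Put $H_0=H\circ\theta-H(t_0)$. Divide $Q_0$ into $J^p$ congruent cubes, with $J=\lceil k^{B+3}\rceil$. Let $h_0$ be the step function that agrees with $H_0$ at their centers. Markov's inequality gives $\sup_I|P'|\le Ck^2\omega$. With (S6), this yields
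$$\|h_0\|_\infty\le\omega,\qquad\|H_0-h_0\|_\infty\le CD/k,\qquad\Big|\int Vh_0\Big|\le J^p\delta\omega.\tag{S7}$$

*Step 2: a preliminary bound.* The function $\Delta+H_0$ is additive, bounded and Lipschitz. Moreover, $V\Delta\ge c\Delta^2$ and $|V|\le C|\Delta|$. Writing $\Delta=(\Delta+H_0)-h_0-(H_0-h_0)$, we obtain from (S5) and (S7) that
$$c\|\Delta\|_2^2\le\int V\Delta\le C\delta+J^p\delta\omega+C\|\Delta\|_2D/k .$$
The last term can be absorbed on the left, and $\omega\le C$. Thus
$$\|\Delta\|_2^2\le CJ^p\delta.\tag{S8}$$

*Step 3: removing the additive part.* Let $\sum_ja_j$ be the $L^2(\lambda)$ projection of $h_0$ onto the additive functions. The orthogonal decomposition under Lebesgue measure lets us choose the components with $\|a_j\|_2\le C\omega$. The normal equations are
$$a_j(x_j)\int\lambda\,dx_{-j}=\int\Big(h_0-\sum_{l\ne j}a_l\Big)\lambda\,dx_{-j}.$$
The weight $\lambda$ is Lipschitz, and $h_0$ has at most $J$ jumps along each coordinate line. These equations therefore give $\|a_j\|_\infty\le C\omega$ and $\mathrm{TV}(a_j)\le CJ\omega$.

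Consequently, $h=h_0-\sum_ja_j$ satisfies $\|h\|_\infty\le C\omega$ and $|\int Vh|\le CJ^p\delta\omega$. By (S7), $\|h\|_{L^2(\lambda)}=D\{1+O(1/k)\}$. Since $h$ is orthogonal to the additive functions,
$$-\int\lambda\Delta h=\int\lambda H_0h=\|h\|_{L^2(\lambda)}^2+\int\lambda(H_0-h_0)h\ge D^2/2 .$$
Finally, $|V-\lambda\Delta|\le C\Delta^2$, so (S8) gives $D^2\le CJ^p\delta\omega$. Combining this with (S6) yields $\omega\le Ck^{2B}J^p\delta$. ∎

### S.4 Proof of Proposition 3

Let $k$ be the largest integer with $k^{-k/2}\ge\delta$. Then
$$k\asymp\frac{\log(1/\delta)}{\log\log(1/\delta)},\qquad k^{-k/2}=\delta^{1+o(1)},\qquad C^k=\delta^{o(1)}.$$
By (S3), $|T_k|\le(C/\sqrt k)^k$ on $I$. Bernstein's growth inequality and a second use of (S3) give
$$|\Lambda_u(z)|\le\{C(1+|z|)/\sqrt k\}^k\quad\text{for }|z|\le c\sqrt k.\tag{S9}$$

Fix $|t|\le B$ and put $F(y)=u(y)e^{ty}\nu(y)$, so that $|F(y)|\le Ce^{-cy^2}$. Use Cauchy's formula on the unit circle about $t$ for $j\le k$, and (S2) for $j>k$. This gives
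$$\frac1{j!}\Big|\int y^jF\Big|\le(C/\sqrt m)^m,\qquad m=\max(j,k).\tag{S10}$$

(a) The first claim follows from (S9). By (S10), each fixed moment of $F$ tends to zero. Polynomials are dense in $L^1$ of any Gaussian weight. So a single polynomial $P$ makes $\int|\psi(y-v)-P(y-v)|e^{-cy^2}dy$ arbitrarily small for all $|v|\le M$. Hence $b(u)\to0$.

(b) Cauchy's estimates give $\psi(y-v)=\sum_ja_jy^j$ with $|a_j|\le C^{j+1}j^{-j/\rho'}$, uniformly in $|v|\le M$. Termwise integration is valid because $\rho'<2$. By (S10),
$$b(u)\le C^kk^{-k/2}\sum_{j\le k}j^{j(1-1/\rho')}+\sum_{j>k}C^jj^{j(1/2-1/\rho')}\le C^kk^{-k(1/\rho'-1/2)}.$$
The right side is $\delta^{2/\rho'-1+o(1)}$.

(c) By (S9), the Fourier transform of $F$ is bounded by $2^{-k}$ on $[-\Omega,\Omega]$, where $\Omega=c\sqrt k$. Let $K$ be an even Schwartz function with integral one and Fourier support in $[-1,1]$. Put $K^\Omega(y)=\Omega K(\Omega y)$.

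For both losses, $\psi$ is bounded and $\|\psi(\cdot+z)+\psi(\cdot-z)-2\psi\|_1\le C|z|^\gamma$. Hence $\|\psi-\psi*K^\Omega\|_1\le C\Omega^{-\gamma}$. Fourier inversion and the decay of $F$ and $K$ give
$$|F*K^\Omega(y)|\le C\min\{\Omega2^{-k},(1+|y|)^{-2}\}.$$
Therefore
$$\Big|\int\psi(y-v)F(y)\,dy\Big|\le C\Omega^{-\gamma}+C\|F*K^\Omega\|_1\le C\Omega^{-\gamma}+C(\Omega2^{-k})^{1/2}\le Ck^{-\gamma/2}.\qquad∎$$

### S.5 Proof of Theorem 1

One lemma handles Steps 2 and 3 of the algorithm. Write $O=(X,R,RY)$.

**Lemma S1.** *Assume (A1) and (A2), and fix $M_0$. Let $\Gamma(O,v)$ be convex in $v$. For $|v|\le M_0+1$, suppose that:*

- *$\Gamma(O,\cdot)$ is $Ce^{C|RY|}$-Lipschitz;*
- *$G(x,v)=\partial_vE\{\Gamma(O,v)\mid X=x\}$ has difference quotients in $v$ lying in $[c,C]$.*

*Let $|f_0|\le M_0$ and $\delta_n\to0$. Suppose $\sup_x|G(x,f_0(x))|\le\delta_n$, and $f_0$ is within $\delta_n$ of $\mathcal C$ in sup norm. Then for large $n$, with probability at least $1-1/n$, every $n^{-2}$-minimizer $\tilde f\in\mathcal C$ of a subsample mean of $\Gamma(O,f(X))$ satisfies*
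$$\|\tilde f-f_0\|_\infty\le C(\delta_n+\varepsilon_n).$$

*Proof.* On a partition cube $Q$, choose a polynomial $f_Q$ of degree less than $s$ within $\delta_n$ of $f_0$. For another such polynomial $h$, let $F_Q(h)$ be the subsample mean of
$$|Q|^{-1}1(X\in Q)\{\Gamma(O,f_Q(X)+h(X))-\Gamma(O,f_Q(X))\}.$$
Consider the sphere $\sup_Q|h|=t$, where $t=C_1(\delta_n+\varepsilon_n)$. On it, equivalence of norms on polynomials gives $EF_Q(h)\ge ct^2-C\delta_nt$.

With probability at least $1-n^{-2}$, every $|R_iY_i|$ is at most $C\sqrt{\log n}$. Truncating the summands at this level changes their mean by at most $t/n$. The truncated summands have variance at most $Ct^2/|Q|$ and are bounded by $tn^{o(1)}/|Q|$.

Since $\log n/(n|Q|)\asymp\varepsilon_n^2$, Bernstein's inequality bounds the deviations by $Ct\varepsilon_n$. This holds with probability at least $1-n^{-2}$, simultaneously over all cubes and a $tn^{-3}$-net of each sphere. The Lipschitz bound extends it to the whole spheres.

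For large $C_1$, it follows that $F_Q\ge ct^2/2$ on the sphere. By convexity and $F_Q(0)=0$, the same holds outside it. The objective separates over cubes, and $|Q|t^2\ge c\log n/n$, which is much larger than $n^{-2}$. So the infimum is finite, and every $n^{-2}$-minimizer lies inside each sphere. ∎

*Step 1 of the algorithm.* Let $d=\lceil\log n\rceil$. Over polynomials $P$ of degree at most $d$, minimize
$$\int\{(W-W^{-1})\log(1+e^P)-(w-W^{-1})P\}\nu .$$
This is at least $\int\min(W-w,w-W^{-1})|P|\nu$, which is a norm in $P$. So a minimizer exists. Its first-order conditions are $\int(w_P-w)y^j\nu=0$ for $j\le d$. By (S3) and (1), $|E\{\xi(g,w_P)\mid X\}|\le1/n$ for large $n$.

Next consider the class of functions $\xi(\tilde g,\tilde w)1(X\in Q)$. It has envelope $C+RW(Y)$, whose moments are all uniformly bounded. The sup-norm entropy of $\mathcal G$ at radius $\epsilon$ is $O(1/\epsilon)$. Boxes form a VC class, and the functions $e^P/(1+e^P)$ form a VC-subgraph class of index $O(d)$. The uniform entropy integral is therefore $O(\sqrt d)$.

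By Theorem 2.14.1 of van der Vaart and Wellner (1996), the $L^m$ norm of the supremum of the empirical process is at most a constant times this integral times the $L^m$ norm of the envelope, for $m\ge2$. Fix $\tau>0$ and take $m$ large. The uniform deviation is then at most $n^{-1/2+\tau}$ with probability $1-O(1/n)$.

On this event, the pair selected in Step 1 satisfies the hypothesis of Proposition 2 with $\delta=Cn^{-1/2+\tau}$. For large $n$, therefore,
$$\sup_I|\Lambda_u|\le n^{-1/2+2\tau},\qquad u=\hat w-c_*w.\tag{S11}$$

*Step 2 of the algorithm.* Condition on the first subsample. Apply Lemma S1 with $\Gamma=(1-R)e^{-v}+R\hat w(Y)v$ and $f_0=g-\log c_*$. By (1), $G(x,f_0(x))=\pi_1\Lambda_u(\theta)/\Lambda_1(\theta)$. For small $\tau$ this is $O(\varepsilon_n)$, by (S11) and Proposition 3(a). Taylor's theorem puts $f_0$ within $C\varepsilon_n$ of $\mathcal C$. Thus $\|\hat g-g+\log c_*\|_\infty\le C\varepsilon_n$.

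*Step 3 of the algorithm.* Condition on the first two subsamples. Apply Lemma S1 to the weighted loss with $f_0=f^*$. Its curvature hypothesis holds by (S4). The error in the weight is
$$e^{\hat g}\hat w-e^gw=e^{\hat g}u+(c_*e^{\hat g}-e^g)w ,$$
so $|G(x,f^*(x))|\le C\{b(u)+\varepsilon_n\}$.

By S.1, the distance $e_n$ from $f^*$ to $\mathcal C$ is $O(\varepsilon_n)$ if $\rho<2$, and $O(\varepsilon_n^{1/s})$ for every loss. With probability $1-O(1/n)$, we conclude that
$$\|\hat f-f^*\|_\infty\le C\{b(u)+\varepsilon_n+e_n\}.$$
The exceptional event contributes $O(\log n/n)$ to the risk.

Parts (a) and (c) now follow from (S11) and Proposition 3. For (b), we may assume $a\le s/(2s+p)$. Choose $\rho'>\max(\rho,1)$ with $a<1/\rho'-1/2$, and then take $\tau$ small enough. ∎

### S.6 Proof of Theorem 2

Let $v_0$ solve $\int\psi(z-v_0)\varphi(z)\,dz=0$.

**(a)** Take $X$ uniform, $\nu=\varphi$, $g=0$ and $w=1$. Responses are then missing completely at random, and $f^*=\theta+v_0$.

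Let $\chi:[0,1]\to[0,1]$ be smooth, equal to zero on $[0,1/4]$ and to one on $[1/2,1]$. Consider $\theta=x_1\chi(x_2)+h$, where $h$ is supported in $[1/2,3/4]^p$ and $\|h\|_{C^s}\le1/4$. Each such $\theta$ has range $[0,1]$.

For $x_2\le1/4$, increasing $x_2$ by $3/4$ changes $P\circ\theta$ by $P(x_1)-P(0)$. It changes an additive function by a quantity that does not depend on $x_1$. Hence
$$\inf_t\|P-t\|_{L^2[0,1]}\le C\inf_{a\text{ additive}}\|P\circ\theta-a\|_2 .$$
By S.1, (A4) holds on the whole cube, uniformly in $h$. Stone's (1982) lower bounds for estimating $h$ apply even with full data, which proves (a).

**A two-point bound.** In the rest of the proof, constants may depend on the fixed $\theta$ and $q$. Define
$$Su(t)=\int u(t+z)\varphi(z)\,dz,\qquad Tu(t)=\int u(t+z)\kappa(z)\,dz,\qquad\kappa=\psi(\cdot-v_0)\varphi .$$
Compare $w=1+u$ with $w=1$. The observed laws differ only in
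$$\Pr(R=0\mid X)=\frac{1+Su(\theta)}{2+Su(\theta)}.$$
Their Kullback–Leibler divergence is therefore at most $\sup_{[-B,B]}|Su|^2$.

Denote the two targets by $f_u^*$ and $f_0^*=\theta+v_0$. The function $v\mapsto\int\psi(y-v)\{2+u(y)\}\varphi(y-\theta)\,dy$ vanishes at $f_u^*$ and equals $Tu(\theta)$ at $f_0^*$. By (S4), $|f_u^*-f_0^*|\ge c|Tu(\theta)|$.

Choose a nondegenerate compact interval $I_0$ in the interior of $I$. There are two balls of equal radius on which $\theta$ lies respectively below and above $I_0$. Along each of the parallel segments joining them, the Lipschitz function $\theta$ covers $I_0$. By Fubini's theorem, the law of $\theta(X)$ dominates a positive multiple of Lebesgue measure on $I_0$. Le Cam's two-point inequality now gives, for every $u$ allowed in $\mathcal P_{\theta,q}$,
$$\mathcal R_{n,1}(\mathcal P_{\theta,q})\ge c\|Tu\|_{L^1(I_0)}\quad\text{if }\sup_{[-B,B]}|Su|\le n^{-1/2}.\tag{S12}$$

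Let $\mathcal U_k$ be the set of measurable $u$ with $|u|\le1/2$ and $\int y^ju\varphi=0$ for all $j\le k$. Since $Su(t)=e^{-t^2/2}\Lambda_u(t)$, (S3) gives, for large $k$ and $u\in\mathcal U_k$,
$$\sup_{|t|\le B+1}|Su(t)|\le n_k^{-1/2},\qquad n_k=\lfloor(k/C)^k\rfloor.\tag{S13}$$

**(b)** Let $t_0$ be the midpoint of $I_0$. We first prove that, for $0<a'\le1/2$,
$$\sup_{u\in\mathcal U_k}|Tu(t_0)|\le C^kk^{-a'k}\text{ for all large }k\quad\Longrightarrow\quad\rho\le\frac1{a'+1/2}.\tag{S14}$$
Put $\Psi(y)=\psi(y-t_0-v_0)e^{t_0y}$, so that $Tu(t_0)=e^{-t_0^2/2}\int\Psi u\varphi$. By the Hahn–Banach theorem, there are polynomials $P_k$ of degree at most $k$ with $\int|\Psi-P_k|\varphi\le C^kk^{-a'k}$. By (S1),
$$|P_{k+1}(z)-P_k(z)|\le C^kk^{-a'k}\{1+(|z|/\sqrt k)^{k+1}\}.$$
A power series with coefficients $C^kk^{-(a'+1/2)k}$ has order $1/(a'+1/2)$. So $P_k$ converges locally uniformly to an entire function of at most that order, and the limit equals $\Psi$ almost everywhere. This bound on the order is at least one. It is therefore preserved by removing the exponential factor, translating and integrating. This proves (S14).

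Now suppose that, for some $j\ge1$, the $(j-1)$th derivative of $Tu$ is Lipschitz uniformly over $|u|\le1/2$. Take a smooth kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,j-1$. Put $K_\sigma=\sigma^{-1}K(\cdot/\sigma)$ for small $\sigma>0$.

For $u\in\mathcal U_k$, the function $c\sigma^q\,u*K_\sigma$ is allowed in $\mathcal P_{\theta,q}$. Both $S$ and $T$ commute with convolution. Hence (S12), (S13) and the assumed rate give $\|Tu*K_\sigma\|_{L^1(I_0)}\le C\sigma^{-q}n_k^{-a}$. It follows that
$$|Tu(t_0)|\le|Tu*K_\sigma*K_\sigma(t_0)|+C\sigma^j\le C\sigma^{-q-1}n_k^{-a}+C\sigma^j .$$
Taking $\sigma=n_k^{-a/(j+q+1)}$ verifies the hypothesis of (S14) with $a'=aj/(j+q+1)$.

The choice $j=1$ is valid for every loss, because $\kappa$ has bounded variation. It shows that $\rho<2$. But then every derivative of $\kappa$ is integrable, so every $j$ is valid. Letting $j\to\infty$ proves (b).

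**(c)** Let $A\sqrt k\le\Omega\le2A\sqrt k$, where $A$ is a large constant. For $P$ of degree at most $k$, a contour shift and (S1) give
$$\Big|\int P(y)e^{i\Omega y}\varphi(y)\,dy\Big|=e^{-\Omega^2/2}\Big|\int P(y+i\Omega)\varphi(y)\,dy\Big|\le\{C(1+A)e^{-A^2/2}\}^k\int|P|\varphi .$$
Fix $A$ so that the factor in braces is at most $1/2$. By the Hahn–Banach theorem, some $u_1$ with $|u_1|\le2^{-k}$ has the same moments under $\varphi$, up to order $k$, as $\cos(\Omega y)$. Thus
$$u(y)=\{\cos(\Omega y)-u_1(y)\}/4$$
belongs to $\mathcal U_k$. With $\hat\kappa(\Omega)=\int e^{i\Omega z}\kappa(z)\,dz$,
$$4Tu(t)=\operatorname{Re}\{e^{i\Omega t}\hat\kappa(\Omega)\}+O(2^{-k}).$$

For the check loss, $\kappa$ has one jump, and integration by parts gives $|\hat\kappa(\Omega)|=\varphi(v_0)\Omega^{-1}+O(\Omega^{-2})$.

For the Huber loss, $v_0=0$, $\kappa$ is continuous, and $\kappa'$ has opposite jumps at $\pm\eta$. Hence $|\hat\kappa(\Omega)|=2\varphi(\eta)|\sin(\eta\Omega)|\Omega^{-2}+O(\Omega^{-3})$. For large $k$ we can choose $\Omega$ in the allowed range with $|\sin(\eta\Omega)|=1$.

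In both cases $\|Tu\|_{L^1(I_0)}\ge ck^{-\gamma/2}$. Take the least $k$ with $n_k\ge n$, so that $k\asymp1/\zeta_n$. Then (S12) proves (c).

**(d)** The function $u$ in (c) satisfies $\int_{-1}^1|u|\ge c$. The $n$-sample divergence between the laws with $w=1+u$ and $w=1$ is at most one. Le Cam's inequality completes the proof. ∎

## References

Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

Bian, Y., Yi, G. Y. and He, W. (2025). Boosting prediction with data missing not at random. arXiv:2502.21276.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

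Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. *Biometrika* 95.

Chen, J., Gu, J. and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.

Domínguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.

Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.

Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001). Combining panel data sets with attrition and refreshment samples. *Econometrica* 69.

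Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *J. R. Stat. Soc. B* 85.

Mhaskar, H. N. (1982). Weighted polynomial approximation of entire functions, I. *J. Approx. Theory* 35.

Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. *Ann. Statist.* 49.

Rathouz, P. J. and Gao, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* 10.

Sadinle, M. and Reiter, J. P. (2019). Sequentially additive nonignorable missing data modelling using auxiliary marginal information. *Biometrika* 106.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

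Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika* 107.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Xie, Z. (2026). Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551.
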